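# A Multi-Step Variant of Kelley's Method: Polynomially Many Cuts and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting methods are considered for minimizing a convex function on a convex body in $\mathbb{R}^n$. They solve Kelley's master problem and take each cut at a convex combination of the starting points and the earlier master solutions. A deterministic method of this class is proposed. From a suitable starting simplex it reaches relative accuracy $\varepsilon$ with $O(n^2\ln(n/\varepsilon))$ cuts and $O(n\ln(n/\varepsilon))$ master problems. No smoothness is assumed. The weights of the combinations come from auxiliary convex programs, which are assumed to be solved exactly. For $n\ge 25$ and $\varepsilon\le cn^{-3}$, where $c$ is an absolute constant, both orders are proved to be optimal in the class. The upper bounds also hold when the master problem contains a single aggregated cut. The lower bounds concern master problems without aggregation.

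**Keywords:** cutting methods, multi-step methods, in-out stabilization, inscribed ellipsoids, convergence rate, lower bounds

## 1 Introduction

Cutting methods replace the objective function by a maximum of affine minorants and minimize this model on the feasible set (e.g. [2, 3, 10, 22]). Kelley's method takes the next cut at the solution of this master problem, and it may need a number of cuts exponential in the dimension [14, Sect. 3.3.2]. A common remedy keeps the master problem and moves the cut point towards points found earlier. Supporting-plane and embedding methods [2, 19], smoothing rules for column generation [15, 20] and in-out separation [1] all do this. In the same spirit, the multi-step method of Yarullin [21] stores $r$ points and moves them towards the minimizer of a regularized one-cut model. Its rate $O(1/k)$ for smooth functions does not improve with $r$, which leaves open what stored points can achieve. We know of no published polynomial bound, for general convex functions, on a method that changes only Kelley's cut point. Nor do we know of a lower bound for this whole class.

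The available guarantees rest on other auxiliary problems. Bundle and level methods [5, 12] and the methods of [4, 17] use Euclidean geometry and have bounds polynomial in $1/\varepsilon$. Methods of centres [16, 18] need only $O(n\ln(n/\varepsilon))$ cuts, but take them at centres of a localization set. Bounds logarithmic in $1/\varepsilon$ are also known when the feasible set is given by a linear minimization oracle [7, 23]. As far as we know, none of these methods takes its cuts in the convex hull of Kelley's master solutions.

This paper determines the complexity of that class for small $\varepsilon$. Section 3 gives a deterministic method that stores $O(n^2)$ points and needs $O(n^2\ln(n/\varepsilon))$ cuts and $O(n\ln(n/\varepsilon))$ master problems. Section 4 shows that no choice of cut points improves either order when $n\ge25$ and $\varepsilon\le 2^{-90}n^{-3}$. Hence keeping Kelley's master problem costs a factor of order $n$ in the number of cuts, compared with methods of centres. All bounds count cuts and master problems, not arithmetic operations.

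The construction uses inscribed ellipsoids [11, 16], weights of the John–Lewis type [8, 13] and a potential in the manner of Karmarkar [9]. Keeping the iterate well centred relative to the generated points is also the idea of primal-dual column generation [6].

## 2 Problem Setting

Consider the problem

$$\min\{f(x): x\in X\},\tag{1}$$

where $X\subset\mathbb{R}^n$ is a compact convex set with nonempty interior and $f:\mathbb{R}^n\to\mathbb{R}$ is convex. Let $f^*$ be the optimal value. At $x\in X$ an oracle returns $f(x)$ and a subgradient $f'(x)$, that is, the *cut* $\ell_x(z)=f(x)+\langle f'(x),z-x\rangle$. Put

$$V=\max_{x\in X}f(x)-\inf_{x,z\in X}\ell_x(z).$$

If $f$ is $M$-Lipschitz, then $V\le 2M\operatorname{diam}X$. A point $x\in X$ is an *$\varepsilon$-solution* if $f(x)-f^*\le\varepsilon V$.

A *hull method* starts from a finite set $B_0\subset X$ and the empty set $Z$. It performs the following operations in any order.

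- (a) Obtain the cut at a point of $\operatorname{conv}(B_0\cup Z)$.
- (b) Solve a *master problem*: minimize on $X$ the maximum of some of the cuts obtained so far, and add a minimizer to $Z$. The optimal values of successive master problems must not decrease.

The output is a point of $\operatorname{conv}(B_0\cup Z)$. The condition in (b) holds if all cuts are kept, or if only inactive cuts are dropped. Function values used in line searches are not counted. So the class contains Kelley's method, the smoothing and in-out rules above, and methods that cut where a segment from a stored point to the master solution meets the boundary of the epigraph.

Put $d=n+1$ and $\hat x=(x,1)\in\mathbb{R}^d$, and let $t(y)$ be the last coordinate of $y\in\mathbb{R}^d$. For a function $\psi$ and $y=t\hat x$ with $t>0$, put $\hat\psi(y)=t\psi(x)$. If $\psi$ is a maximum of finitely many affine functions, then $\hat\psi$ is a maximum of linear functions, and we regard it as defined on all of $\mathbb{R}^d$. Vector norms are Euclidean, and matrix norms are spectral unless stated otherwise.

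For a compact convex set $S\subset\mathbb{R}^d$, let $E(S)$ be the volume of the largest ellipsoid in $S$ divided by the volume of the unit ball. We use the following theorem [11, 16]. If $S$ has nonempty interior and a compact convex set $S'\subset S$ does not contain the centre of that ellipsoid, then

$$E(S')\le 0.9\,E(S).\tag{2}$$

## 3 The Cutting Method

Put $\delta=1/16$, $\gamma=1/64$ and $r=d(d+1)/2$. The method maintains a set $B_k$ of stored points, a vector $y_k\in\mathbb{R}^d$, a model $m_k\le f$ and a lower bound $\varphi_k\le f^*$.

**0.** Choose a set $B_0\subset X$ of $n+1$ affinely independent points, and let $x_0$ be their barycentre. Put $m_0=\ell_{x_0}$ and $\varphi_0=\min_X m_0$. Stop if $f(x_0)=\varphi_0$. Otherwise put $y_0=d\,\hat x_0/(f(x_0)-\varphi_0)$ and $k=0$.

**1.** Write $y_k=t_k\hat x_k$, and put $\Delta_k=f(x_k)-\varphi_k$ and $H_k=t_k\Delta_k$. Stop if $\Delta_k=0$. Otherwise find the solution $(s_k,A_k)$ of

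$$\min\{\langle s,y\rangle-\ln\det A:\ s\in\mathbb{R}^d,\ A=A^{T}\succ0,\ \|A\hat b\|\le\langle s,\hat b\rangle\ \ \forall b\in B\}\tag{3}$$

with $y=y_k$ and $B=B_k$. Select a subset $B_k^+\subset B_k$ as in Lemma 1 below. Define $y_k(u)=y_k+A_k^{-1}u$ and

$$G_k(\psi,u)=\hat\psi(y_k(u))-\varphi_k\,t(y_k(u))-H_k-\langle s_k,A_k^{-1}u\rangle .$$

**2.** If $G_k(m_k,u)>-2\gamma$ for all $\|u\|\le\delta$, go to Step 4. Otherwise let $u_k$ be the centre of the largest ellipsoid in

$$S_k=\{u:\ \|u\|\le\delta,\ G_k(m_k,u)\le-\gamma\}.$$

Obtain the cut at the point $v_k$ for which $y_k(u_k)$ is a positive multiple of $\hat v_k$. Put $m_{k+1}=\max\{m_k,\ell_{v_k}\}$ and $\varphi_{k+1}=\varphi_k$.

**3.** If $G_k(f,u_k)\le-\gamma$, put $y_{k+1}=y_k(u_k)$ and $B_{k+1}=B_k^+$ (a *serious* iteration). Otherwise put $y_{k+1}=y_k$ and $B_{k+1}=B_k$ (a *null* iteration). Go to Step 5.

**4.** (A *master* iteration.) Let $\psi_k$ be either $m_k$ or a convex combination of its cuts such that

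$$G_k(\psi_k,u)>-2\gamma\quad\text{for all }\|u\|\le\delta.\tag{4}$$

Find a minimizer $z_k$ of $\psi_k$ on $X$. Put $\varphi_{k+1}=\max\{\varphi_k,\psi_k(z_k)\}$, $B_{k+1}=B_k^+\cup\{z_k\}$, $y_{k+1}=y_k$ and $m_{k+1}=m_k$.

**5.** Increase $k$ by one and return to Step 1.

*Remark 1.* The starting simplex enters the estimates through $\varkappa=(\operatorname{vol}X/\operatorname{vol}\operatorname{conv}B_0)^{1/d}$. A standard construction gives $\varkappa\le2n$ after $2n$ linear minimizations. Take $b_0\in X$. For $i=1,\dots,n$, choose $c_i\neq0$ orthogonal to $b_1-b_0,\dots,b_{i-1}-b_0$, and let $b_i$ maximize $|\langle c_i,x-b_0\rangle|$ on $X$. Then $X$ lies in a parallelepiped of volume $2^nn!\operatorname{vol}\operatorname{conv}B_0$.

*Remark 2.* With $\psi_k=m_k$ the method is a hull method, as formula (6) below shows. By the minimax theorem, a single aggregated cut satisfying (4) also always exists. With that choice Step 4 is a linear minimization, which is done by a formula when $X$ is a box, a ball or a simplex. The auxiliary problems in Steps 1 and 2 are convex programs that involve only the stored data and no description of $X$. We assume that they are solved exactly.

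The first lemma shows that the method is well defined and gives the weights of the cut point.

**Lemma 1.** *Let $B$ be finite, and let $y$ be an interior point of the cone generated by $\{\hat b:b\in B\}$. Then (3) has a unique solution $(s,A)$. There are a set $B^+\subset B$ of at most $r$ points and numbers $\lambda_b>0$, $b\in B^+$, such that $\mu_b=\lambda_b\|A\hat b\|$ and $e_b=A\hat b/\|A\hat b\|$ satisfy*

$$\sum\lambda_b\hat b=y,\qquad\sum\mu_be_be_b^{T}=I,\qquad\langle A^{-1}s,e_b\rangle=1,\qquad\sum\mu_b=\langle s,y\rangle=d.\tag{5}$$

*Moreover, for all $u\in\mathbb{R}^d$,*

$$y+A^{-1}u=\sum\lambda_b(1+\langle e_b,u\rangle)\hat b,\tag{6}$$

$$|t(A^{-1}u)|\le t(y)\|u\|,\qquad|\langle s,A^{-1}u\rangle|\le d\|u\|.\tag{7}$$

*Proof.* The vectors $\hat b$ span $\mathbb{R}^d$, and $y$ is a combination of them with positive coefficients. So on the feasible set $\langle s,y\rangle\ge c(\|s\|+\|A\|)$ for some $c>0$, and the minimum is attained. The matrix $A$ is unique by strict convexity.

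Slater's condition holds. Hence there are multipliers $\lambda_b\ge0$, supported on the active constraints, such that

$$y=\sum\lambda_b\hat b,\qquad AN+NA=2A^{-1},\qquad\text{where } N=\sum\lambda_b\hat b\hat b^{T}/\|A\hat b\|.$$

Since $A\succ0$, this gives $N=A^{-2}$. For any weights on the active points with $N=A^{-2}$ we have $\sum\lambda_b\hat b=Ns=A^{-2}s$. Thus $s=A^2y$, and by Carathéodory's theorem at most $r$ positive weights suffice.

The identity $ANA=I$, its trace and the activity of the constraints give (5). Formula (6) follows from $u=\sum\mu_b\langle e_b,u\rangle e_b$, and (7) follows from (5) and (6). The lemma is proved.

For $\|u\|<1$ all coefficients in (6) are positive, and the vectors $\hat b$, $b\in B^+$, span $\mathbb{R}^d$. So the hypothesis of Lemma 1 persists from one iteration to the next. Also $v_k\in\operatorname{conv}B_k^+$ and $|B_k|\le r+1$.

**Lemma 2.** *In the setting of Lemma 1, let a pair $(s',A')$ with $A'\succ0$ satisfy the constraints of (3) for all $b\in B^+$. Put*

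$$T=(A^{-1}A'^2A^{-1})^{1/2},\qquad p=A^{-1}(s'-s),\qquad\Gamma=\langle s',y\rangle-d-\ln\det T.$$

*Then $\Gamma\ge0$, and*

$$\max\{\|p\|,\|T-I\|\}\le2\Gamma+\sqrt{2\Gamma}\le3\Gamma+\tfrac12,\qquad\|T^{-1}\|\le e^{1+\Gamma}.\tag{8}$$

*Proof.* Note that $\|A'v\|=\|TAv\|$ for all $v$, and $\det T=\det A'/\det A$. The constraint at $b$ reads $1+\langle p,e_b\rangle\ge\|Te_b\|$. Hence

$$a_b=1+\langle p,e_b\rangle-\langle e_b,Te_b\rangle\ge0.$$

By (5), $a=\sum\mu_ba_b=\langle s',y\rangle-\operatorname{tr}T$. Therefore $\Gamma=a+Q$, where $Q=\sum_i(\tau_i-1-\ln\tau_i)\ge0$ and $\tau_i$ are the eigenvalues of $T$. In particular $-1-\ln\tau_i\le\Gamma$, which bounds $\|T^{-1}\|$.

Let $\rho$ be the Frobenius norm of $T-I$. The inequality $\xi-\ln(1+\xi)\ge\xi^2/(2+2|\xi|)$ for $\xi>-1$ gives $Q\ge\rho^2/(2+2\rho)$. So $\rho\le2Q+\sqrt{2Q}$. Finally,

$$p=\sum\mu_b\langle p,e_b\rangle e_b=\sum\mu_ba_be_b+\sum\mu_b\langle e_b,(T-I)e_b\rangle e_b.$$

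The first sum has norm at most $a$. By (5) and the Cauchy–Schwarz inequality, the second has norm at most $(\sum\mu_b\|(T-I)e_b\|^2)^{1/2}=\rho$. This gives (8). The lemma is proved.

Define the potential and its decrease by

$$\Psi_k=H_k+\ln\det A_k,\qquad D_k=\Psi_k-\Psi_{k+1},$$

and put $\theta_k=(\varphi_{k+1}-\varphi_k)t_k\ge0$. On a null iteration $D_k=0$. Since $B_k^+\subset B_{k+1}$ always holds, Lemma 2 applies to $(s,A)=(s_k,A_k)$ and $(s',A')=(s_{k+1},A_{k+1})$. Denote the resulting quantities by $T_k$, $p_k$, $\Gamma_k$.

**Lemma 3.** *On every serious or master iteration, $D_k\ge1/128$ and $5\Gamma_k+\theta_k\le10D_k$.*

*Proof.* Put $\varrho=2\Gamma_k+\sqrt{2\Gamma_k}$.

On a serious iteration $\theta_k=0$ and $\langle s_{k+1},y_k(u_k)\rangle=d$. Hence

$$\ln\det A_k-\ln\det A_{k+1}=\Gamma_k+\langle s_k,A_k^{-1}u_k\rangle+\langle p_k,u_k\rangle.$$

The test in Step 3 says that $H_k-H_{k+1}\ge\gamma-\langle s_k,A_k^{-1}u_k\rangle$. We add these two relations and use $\delta\sqrt{2\Gamma_k}\le\Gamma_k/4+2\delta^2$. This gives

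$$D_k\ge\gamma+\Gamma_k-\delta\varrho\ge\gamma-2\delta^2+\Gamma_k/2=1/128+\Gamma_k/2.$$

On a master iteration $y_{k+1}=y_k$, so $D_k=\theta_k+\Gamma_k$. Put $e=A_k\hat z_k/\|A_k\hat z_k\|$. The vector $A_k^{-1}(\delta e)$ is a positive multiple of $\hat z_k$, and by (7) its last coordinate is at most $\delta t_k$. We have $\psi_k(x_k)\le f(x_k)$ and $\psi_k(z_k)\le\varphi_{k+1}$. So (4) and the sublinearity of $\hat\psi_k$ give

$$-2\gamma<G_k(\psi_k,\delta e)\le\delta\theta_k-\delta\langle A_k^{-1}s_k,e\rangle .$$

Thus $\langle A_k^{-1}s_k,e\rangle<1/2+\theta_k$. The new pair satisfies the constraint at $z_k$, and therefore

$$1-\varrho\le\|T_ke\|\le\langle A_k^{-1}s_k+p_k,e\rangle<1/2+\theta_k+\varrho .$$

If $D_k<1/128$, then $\varrho<9/64$ and $\theta_k+2\varrho<1/2$, which is a contradiction. The lemma is proved.

Fix $\varepsilon\in(0,1)$ and put

$$\Lambda=\ln\big(e\sqrt d\,\varkappa/\varepsilon\big)>1.$$

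**Lemma 4.** *If $\Delta_k>\varepsilon V$, then $\Psi_0-\Psi_k\le d\Lambda$ and $t_kV\le2d(\Lambda+1)/\varepsilon$.*

*Proof.* By (6) and (7), the ellipsoid $\{y_k(u):\|u\|\le1\}$ lies in $\{t\hat x:\ x\in X,\ 0\le t\le2t_k\}$. The latter set has volume $(2t_k)^d\operatorname{vol}X/d$. The unit ball contains a cube of side $2/\sqrt d$, so

$$1/\det A_k\le(\sqrt d\,t_k)^d\operatorname{vol}X/d.$$

Hadamard's inequality, the inequality of means and $\langle s_0,y_0\rangle=d$ give

$$n!\,\operatorname{vol}(\operatorname{conv}B_0)\det A_0\le\prod_{b\in B_0}\|A_0\hat b\|\le\prod_{b\in B_0}\langle s_0,\hat b\rangle\le(d/t_0)^d.$$

Since $d^d/d!\le e^d$, it follows that $\det A_0/\det A_k\le(e\sqrt d\,\varkappa\,t_k/t_0)^d$.

Put $h=H_k/d$. We have $H_0=d$ and $t_k/t_0=h\Delta_0/\Delta_k\le h/\varepsilon$. Together with Lemma 3 this gives

$$0\le\Psi_0-\Psi_k\le d\,(1-h+\ln h+\Lambda).$$

The first claim follows from $\ln h\le h-1$. From $\ln h\le h/2$ we get $h\le2(\Lambda+1)$, which gives the second claim. The lemma is proved.

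Lemmas 3 and 4 bound the number of serious and master iterations. The null iterations need a second potential, which accounts for the cuts inherited from earlier iterations. Put

$$S_k^+=\{u:\ \|u\|\le\delta,\ G_k(m_k,u)\le1\},\qquad W_k=\ln E(S_k^+).$$

Note that $G_k(m_k,0)\le0$ and $W_k\le0$.

**Lemma 5.** *On a null iteration $W_{k+1}\le W_k$. On any other iteration $W_{k+1}\le W_k+400\,dD_k$. If $\Delta_k>\varepsilon V$, then $W_k\ge-3d\Lambda$.*

*Proof.* A null iteration only increases the model, which proves the first claim.

For the second claim, put $u^0=u_k$ on a serious iteration and $u^0=0$ on a master iteration. Take $u'\in S_{k+1}^+$, and put $q=A_kA_{k+1}^{-1}u'$ and $u=u^0+q$. Then $y_k(u)=y_{k+1}(u')$. Also $\|T_kq\|=\|u'\|$, so $\|q\|\le\delta e^{1+\Gamma_k}$ by (8). Since $m_k\le m_{k+1}$,

$$G_k(m_k,u)\le G_{k+1}(m_{k+1},u')+\langle p_k,q\rangle+R,$$

where

$$R=(\varphi_{k+1}-\varphi_k)\,t(y_{k+1}(u'))+H_{k+1}-H_k-\langle s_k,A_k^{-1}u^0\rangle .$$

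On a serious iteration $R=G_k(f,u_k)<0$. On a master iteration (7) gives $R\le(1+\delta)\theta_k-\theta_k=\delta\theta_k$. With $K=\exp(2+2\Gamma_k+\theta_k)$ we obtain

$$\|u\|\le\delta(1+e^{1+\Gamma_k})\le\delta K,\qquad G_k(m_k,u)\le1+\delta\theta_k+\delta(3\Gamma_k+\tfrac12)e^{1+\Gamma_k}\le K.$$

By convexity, $u/K\in S_k^+$. Hence $u^0+A_kA_{k+1}^{-1}S_{k+1}^+\subset KS_k^+$. By (8), $\ln\det T_k\le d(3\Gamma_k+1/2)$. Using Lemma 3, we conclude that

$$W_{k+1}-W_k\le d\ln K+\ln\det T_k\le d(3+5\Gamma_k+\theta_k)\le400\,dD_k .$$

For the third claim, let $\|u\|\le\rho=e^{-3\Lambda}$, and note that $\rho<\delta$. By (6),

$$y_k(u)=(1-\rho)y_k+\sum\lambda_b(\rho+\langle e_b,u\rangle)\hat b.$$

The coefficients in the sum are nonnegative and total at most $2\rho t_k$. Since $m_k-\varphi_k\le V$ on $X$, sublinearity, (7) and Lemma 4 give

$$G_k(m_k,u)\le\rho(2t_kV+d)\le5\rho\,d(\Lambda+1)/\varepsilon\le5\rho e^{3\Lambda-2}<1.$$

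So $S_k^+$ contains the ball of radius $\rho$. The lemma is proved.

**Theorem 1.** *Let $\varepsilon\in(0,1)$ and $\Lambda=\ln(e\sqrt d\,\varkappa/\varepsilon)$. For every choice of $\psi_k$ and $z_k$ in Step 4 there is an index*

$$k\le10^4d^2\Lambda$$

*such that $f(x_k)-f^*\le f(x_k)-\varphi_k\le\varepsilon V$. Up to that index the method obtains at most $k+1$ cuts and solves at most $128\,d\Lambda+2$ master problems.*

*Proof.* Suppose that $\Delta_k>\varepsilon V$ for all $k\le N$. By Lemmas 3 and 4, at most $128\,d\Lambda$ of the iterations $0,\dots,N-1$ are serious or master iterations.

Let $i,\dots,j-1$ be a maximal run of null iterations among $0,\dots,N-1$. On a null iteration $G_{k+1}(m_{k+1},u_k)=G_k(f,u_k)>-\gamma$. So $u_k\notin S_{k+1}\subset S_k$, and (2) gives

$$E(S_{j-1})\le0.9^{\,j-i-1}E(S_i)\le0.9^{\,j-i-1}e^{W_i}.$$

By the test in Step 2 there is a point $\bar u$ with $\|\bar u\|\le\delta$ and $G_{j-1}(m_{j-1},\bar u)\le-2\gamma$. Since $\gamma/(1+2\gamma)=1/66$, convexity gives $\bar u+(S_{j-1}^+-\bar u)/66\subset S_{j-1}$. Therefore $E(S_{j-1})\ge66^{-d}e^{W_j}$. Comparing the two estimates, we get

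$$j-i\le1+10(d\ln66+W_i-W_j)\le43d+10(W_i-W_j).$$

There are at most $128\,d\Lambda+1$ runs. By Lemmas 4 and 5, the sum of $W_i-W_j$ over all runs is at most

$$W_0-W_N+400\,d(\Psi_0-\Psi_N)\le3d\Lambda+400\,d^2\Lambda .$$

Since $d\ge2$ and $\Lambda>1$, it follows that

$$N\le128\,d\Lambda+43d(128\,d\Lambda+1)+30\,d\Lambda+4000\,d^2\Lambda\le10^4d^2\Lambda-1.$$

Step 0 and iteration $N$ add at most two master problems. The theorem is proved.

The method does not use $\varepsilon$ or $V$. Theorem 1 therefore gives the geometric rate

$$\min_{j\le k}f(x_j)-f^*\le e\sqrt d\,\varkappa\,V\exp\big(-k/(10^4d^2)\big).$$

*Remark 3.* Cuts may be dropped periodically, as in [22]. By John's theorem [8], at most $d(d+3)/2$ cuts determine the largest ellipsoid in $S_k^+$. After a serious or master iteration all other cuts may be discarded, provided at least one cut is kept. This leaves $W_k$ unchanged, so Theorem 1 remains valid.

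## 4 The Lower Bound

The example is a chain of stages that must be passed in order. There are about $n\ln(1/\varepsilon)$ stages up to a constant factor, and most of them require a number of cuts proportional to $n$. The notation of Section 3 is not used in the construction.

Let $n\ge25$, $a=\lfloor n/5\rfloor$, and let $J\ge2$ be an integer. Write $x=(p,y,w)$, where $p=(u,v)\in\mathbb{R}^a\times\mathbb{R}^a$, $y\in\mathbb{R}^{2a}$ and $w\in\mathbb{R}^{n-4a}$. For $0\le j<J$ and $1\le i\le a$, let $p_{ja+i}$ have coordinates $u[i]=64^{-j}$ and $v[i]=64^{-2j}$, with all other coordinates zero. Put

$$P=\operatorname{conv}\{0,p_1,\dots,p_{Ja}\},\qquad X=P\times[-1,1]^{2a}\times[-1,1]^{n-4a}.\tag{9}$$

This polytope has nonempty interior.

Let $B_0\subset X$ have fewer than $2^{n/5}$ points. For $\sigma\in\{-1,1\}^{n-4a}$ put $\pi(w)=n-4a-\langle\sigma,w\rangle$, which is nonnegative on $X$. A given point of $X$ satisfies $\pi(w)<1$ for at most one $\sigma$. So we can fix $\sigma$ such that $\pi\ge1$ on $B_0$. Define

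$$\omega=2^{-15},\qquad\eta=\omega^J/a,\qquad\zeta=\eta/100,\qquad C=100/\zeta,\qquad\tau_i=\tfrac12(\zeta/2)^{a+1-i}\quad(1\le i\le a+1).$$

With $\alpha_{ji}=64^ju[i]$ and $\beta_{ji}=64^{2j}v[i]$, define for $0\le j<J$ and $1\le i<a$ the affine functions

$$g_{ja}(p)=\omega^j\Big(\sum_{i'=1}^a\big(\beta_{ji'}-(2-\tau_{i'})\alpha_{ji'}\big)-1\Big),$$

$$g_{ja+i}(p)=\omega^j\Big(\sum_{i'\le i}\frac{\beta_{ji'}+35\alpha_{ji'}}4+\sum_{i'>i}\frac{\beta_{ji'}}2-7-\frac ia\Big).$$

Let $\bar y$ be the mean of the coordinates of $y$. The function $f$ is the maximum of the following affine *pieces*.

- The index $0$ has one piece, $g_0(p)+C\pi(w)$.
- An index $t=ja$ with $1\le j<J$, called a *gate*, has one piece, $g_t(p)$.
- An index $t=ja+i$ with $0\le j<J$ and $1\le i<a$, called a *wall*, has the $2a$ pieces $g_t(p)+4\omega^j(y[l]-\bar y)$, $l=1,\dots,2a$.

The oracle returns any one active piece as the cut.

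At the point $p_{j'a+i'}$ we have $\alpha_{ji'}=q$ and $\beta_{ji'}=q^2$, where $q=64^{j-j'}$. The origin corresponds to $q=0$. At these points

$$\omega^{-j}g_{ja}+2=(q-1)^2+\tau_{i'}q,\tag{10}$$

and direct substitution gives the following table, in which $1\le i<a$.

| point | $\omega^{-j}g_{ja}$ | $\omega^{-j}g_{ja+i}$ |
|---|---|---|
| $q\ge64$ | between $q^2/2+2$ and $q^2$ | between $q^2/4$ and $q^2/2-7$ |
| $q=1$, $i'\le i$ | $\tau_{i'}-2$ | between $1$ and $2$ |
| $q=1$, $i'>i$ | $\tau_{i'}-2$ | at most $-6$ |
| $q\le1/64$ | between $-3/2$ and $-1$ | between $-8$ and $-6$ |

Since $q\le64^j$ and $64^2\omega=1/8$, we have $|g_t|\le9$ on $P$. So every piece of positive index is bounded by $17$ in absolute value on $X$. All pieces are negative at $(0,0,\sigma)$. Therefore

$$f^*<0,\qquad V\le34+2nC\le5000\,n^2\omega^{-J}.\tag{11}$$

For $1\le k<Ja$ and $\xi\in[0,1]$, put $P_k(\xi)=(1-\xi)\operatorname{conv}\{p_1,\dots,p_k\}+\xi P$.

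**Lemma 6.** *Let $1\le k<Ja$, and suppose that the $p$-components of all points of $Z\subset X$ lie in $P_k(\zeta/2)$. Then at every $x\in\operatorname{conv}(B_0\cup Z)$ we have $f(x)>\omega^J$, and every active piece has index at most $k$. On $\operatorname{conv}B_0$ only the piece of index $0$ is active.*

*Proof.* For $t\ge1$, the maximum of the pieces of index $t$ is $f_t=g_t(p)+c_th(y)$. Here $h(y)=\max_l(y[l]-\bar y)\in[0,2]$, with $c_t=4\omega^j$ for a wall and $c_t=0$ for a gate. We claim that

$$g_t(p_s)-g_{t-1}(p_s)+2\max\{c_t-c_{t-1},0\}\le-\eta,\qquad1\le s<t<Ja.\tag{12}$$

There are three cases.

- If $t=ja+1$, then $q\ge64$ at $p_s$. By the table the left side is at most $-\omega^j$.
- If $t=ja+i$ with $2\le i<a$, the left side equals $\omega^j\big((35\alpha_{ji}-\beta_{ji})/4-1/a\big)$. At $p_s$ either $\alpha_{ji}=\beta_{ji}=0$ or $q\ge64$. So the left side is at most $-\omega^j/a$.
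- If $t=(j+1)a$, then $q\ge1$ relative to $j$. The table gives $g_t(p_s)\le\omega^{j+1}(64q)^2=\omega^jq^2/8$ and $g_{t-1}(p_s)\ge\omega^jq^2/4$. So the left side is at most $-\omega^j/8$.

This proves (12).

Let $t>k$. The difference $f_t-f_k$ is bounded above by the affine function $g_t-g_k+2\max\{c_t-c_k,0\}$. Summing (12) shows that this function is at most $-\eta$ at $p_1,\dots,p_k$. It is at most $26$ on $P$. Hence $f_t<f_k$ whenever $p\in P_k(\zeta)$. The table also gives $g_k(p_s)\ge\omega^{J-1}$ for $s\le k$. So for $p\in P_k(\zeta)$ we have

$$f\ge g_k\ge(1-\zeta)\omega^{J-1}-9\zeta>\omega^J.$$

Now write $x$ as a convex combination of points of $B_0\cup Z$, and let $\xi$ be the total weight on $B_0$. If $\xi<\zeta/2$, then $p\in P_k(\zeta)$, and the preceding estimates apply. If $\xi\ge\zeta/2$, then $\pi(w)\ge\zeta/2$. The piece of index $0$ is then at least $41$, so it is the only active piece. The lemma is proved.

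Consider a run of a hull method, at the moment when it solves a master problem. Call a gate *passed* if its piece is used in this or an earlier master problem. Call a wall *passed* if more than $a$ of its pieces have been obtained. The *stage* of the master problem is the least positive index that is not passed, or $Ja$ if all are passed. Stages do not decrease during the run.

**Lemma 7.** *Suppose that a master problem has stage $k<Ja$ and that all cuts obtained before it have index at most $k$. Then the $p$-component of every solution lies in $P_k(\zeta/2)$.*

*Proof.* Write $k=ja+i$ with $1\le i\le a$. Choose $y$ with $a$ coordinates equal to $-1$ and $a$ coordinates equal to $1$. If $k$ is a wall, place the value $-1$ at every $l$ whose piece of index $k$ has been obtained. This is possible because there are at most $a$ such pieces.

At the point $x'=(p_k,y,\sigma)$ the table gives the following values.

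- The piece of index $ja$ equals $\omega^j(\tau_i-2)$.
- Every piece of smaller index is at most $-\omega^{j-1}\le-2\omega^j$.
- Every piece of index strictly between $ja$ and $k$ is at most $\omega^j(-6+4)$.
- If $k$ is a wall, its obtained pieces are at most $\omega^j(2-4)$.

If $k$ is a gate, its piece is not used in this master problem. So at $x'$ every cut of the master problem, except possibly the piece of index $ja$, is at most $-2\omega^j$.

The piece of index $ja$ is used in this or an earlier master problem. For $j\ge1$ this holds because the gate $ja$ is passed. For $j=0$ it holds because, by Lemma 6, it is the only cut available for the first master problem. By (10), any master problem that uses this piece has optimal value greater than $-2\omega^j$. Optimal values do not decrease, so the present value also exceeds $-2\omega^j$. The estimate at $x'$ now shows that the piece is used in the present problem.

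Consequently every solution satisfies $\omega^{-j}g_{ja}(p)+2\le\tau_i$. By (10), the left side is nonnegative at all the points $0,p_1,\dots,p_{Ja}$. It is at least $\tau_{i+1}$ at those other than $p_1,\dots,p_k$. So in any convex representation of $p$, those other points have total weight at most $\tau_i/\tau_{i+1}=\zeta/2$. The lemma is proved.

**Theorem 2.** *Let $n\ge25$, $a=\lfloor n/5\rfloor$, $J\ge2$ and $0<\varepsilon\le2^{-30J}/(5000n^2)$, and let $X$ be the polytope (9). For every set $B_0\subset X$ of fewer than $2^{n/5}$ points there is a convex piecewise linear function $f$, with an oracle returning an active piece, that has the following property. Every hull method started from $B_0$ needs at least $J(a^2-1)$ cuts and at least $Ja$ master problems to produce an $\varepsilon$-solution. This holds for every choice of cut points and of master solutions.*

*Proof.* Before the first master problem, all cuts have index $0$ and $f\ge41$ on $\operatorname{conv}B_0$. So the first master problem has stage $1$, and Lemma 7 applies to it.

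Suppose that Lemma 7 has applied to all master problems so far, and that the last of them has stage $k<Ja$. The sets $P_k(\zeta/2)$ increase with $k$, so $Z$ satisfies the hypothesis of Lemma 6. Until the next master problem, all cuts have index at most $k$, and $f>\omega^J$ on $\operatorname{conv}(B_0\cup Z)$. The next master problem therefore has stage $k$ or $k+1$, and Lemma 7 applies to it unless its stage is $Ja$.

By (11), a point with $f(x)>\omega^J$ has $f(x)-f^*>\omega^J\ge\varepsilon V$. So no $\varepsilon$-solution is available before a master problem of stage $Ja$. Reaching that stage takes at least $Ja$ master problems. It also takes at least $a+1$ cuts for each of the $J(a-1)$ walls. The theorem is proved.

**Theorem 3.** *Let $n\ge25$ and $0<\varepsilon\le2^{-90}n^{-3}$. Consider hull methods that may choose $n+1$ starting points with full knowledge of $X$. In the worst case over problems (1) and their oracles, the least number of cuts needed for an $\varepsilon$-solution is*

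$$\Theta\big(n^2\ln(1/\varepsilon)\big),$$

*and the least number of master problems is $\Theta(n\ln(1/\varepsilon))$. The method of Section 3, with $\psi_k=m_k$ and the simplex of Remark 1, attains both orders.*

*Proof.* With $\varkappa\le2n$ we have $\Lambda=O(\ln(1/\varepsilon))$, so Theorem 1 gives the upper bounds.

For the lower bounds take $J=\lceil\log_2(1/\varepsilon)/90\rceil\ge2$. Then $2^{30J}\le2^{30}\varepsilon^{-1/3}$ and $n^2\le2^{-60}\varepsilon^{-2/3}$. Hence $5000\,n^22^{30J}\varepsilon\le1$. Also $n+1<2^{n/5}$ for $n\ge25$, so Theorem 2 applies. The theorem is proved.

*Remark 4.* The function in Theorem 2 depends on $B_0$ but not on the method. For a given $B_0$, the bound therefore holds for randomized choices of cut points, and even when $f$ is known in advance. It does not cover master problems built from aggregated cuts. We do not know whether aggregation can bring the total number of cuts and master problems below the order $n^2\ln(1/\varepsilon)$.
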